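# Exact Line Search Over a Probability Simplex Can Take Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cauchy-Simplex of Chok and Vasil minimizes a smooth convex function over the probability simplex by following a gradient flow in straight steps, whose lengths are chosen by a line search. The flow has error at most $\log(n)/T$, and a small constant learning rate keeps this order. We determine the worst-case rate under exact line search. If each step may travel a fixed fraction of the way to the boundary, then accuracy $\varepsilon$ is always reached within $\log(n)\exp\exp(\mathcal O(\varepsilon^{-1/2}))$ iterations. Conversely, there are problems in dimension at most $\varepsilon^{-6}$ that require $\exp\exp(\varepsilon^{-1/2+o(1)})$ iterations from the uniform vector. The worst-case error after $T$ steps is therefore $(\log\log T)^{-2+o(1)}$. The lower bound also holds for the additive margin used by Chok and Vasil.

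**Keywords:** Constrained Optimization, Simplex, Line Search, Replicator Dynamics, Iteration Complexity

## 1. Introduction

Portfolio selection, mixture estimation and projection onto a convex hull all lead to the problem
$$\min_{w\in\Delta^n}f(w),\qquad\text{where}\quad \Delta^n=\Big\{w\in\mathbb R^n\ \Big|\ \sum_iw_i=1,\ w_i\ge0\Big\},\tag{1}$$
with $f$ convex. Chok and Vasil (2025) proposed solving it with the Cauchy-Simplex (CS),
$$w_i^{t+1}=w_i^t(1-\eta_tr_i^t),\qquad\text{where}\quad r_i^t=\nabla_if(w^t)-w^t\cdot\nabla f(w^t).\tag{2}$$
This update needs no projection, is linear in $\eta_t$, and has a computable largest learning rate. A line search can therefore replace knowledge of the Lipschitz constant, and this is how its authors run it.

The underlying gradient flow has error at most $\log(n)/T$. The natural question is whether the line-search algorithm inherits this rate. We show that it has no polynomial rate, and not even a rate that is a power of $1/\log T$. Its worst-case error is $(\log\log T)^{-2+o(1)}$, and we prove both halves of this statement.

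The paper is organized as follows. Section 2 reviews earlier work, and Section 3 states the main theorem and explains its mechanism. Section 4 proves the upper bound, and Section 5 constructs the slow examples. The longer proofs are in the appendices.

## 2. Previous Works

*The Cauchy-Simplex* is the Euler scheme for the replicator flow, whose relative-entropy analysis is a case of Alvarez et al. (2004). Chok and Vasil (2025) state two results for (2) on problem (1). The first gives a rate when a quantity $C_\gamma=\gamma^{-2}\log(e^{-\gamma}/(1-\gamma))$ lies below a ratio that is at most $1/2$. Since $C_\gamma=1/2+\gamma/3+\cdots$, no positive step meets this condition. The second asserts convergence under exact line search, without a rate.

*First-order interior-point methods* contain (2) as a special case. Tseng et al. (2011) and Bomze et al. (2019) prove asymptotic convergence of such methods with line searches for convex objectives, and sublinear rates for quadratic ones. On the orthant, the same direction is used with a line search in image reconstruction (Kaufman, 1993; Nagy and Strakoš, 2000). For short steps, Bhaya et al. (2026) prove an $\mathcal O(1/T)$ rate for a spherical discretization of the same flow. We know of no earlier rate, upper or lower, specific to (2) with exact line search on general smooth convex functions.

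*Exact line search* does no harm to the function values of the classical methods. Frank-Wolfe keeps its $\mathcal O(1/T)$ rate (Jaggi, 2013). On smooth strongly convex functions, gradient descent has the same worst-case contraction as with the best fixed step (de Klerk et al., 2017). Bolte and Pauwels (2022) give a smooth convex example where its iterates fail to converge, although the values do.

*Lower bounds through plateaus of growing length* are known for nonconvex problems (Du et al., 2017) and potential games (Anagnostides et al., 2026). We borrow the idea that time spent on one plateau lengthens the next. Here the objective must be convex, and exponentially many plateaus must fit into polynomially many coordinates. We obtain it from the interpolation theorem of Taylor et al. (2017).

## 3. The Main Result

Let $w^0=(1/n,\ldots,1/n)$, and let $\|\cdot\|$ be the Euclidean norm. Define $\mathcal F_n$ as the set of differentiable convex functions $f:\mathbb R^n\to\mathbb R$ with $1$-Lipschitz gradient and $\|\nabla f(w^0)\|\le1$. Every convex function with Lipschitz gradient has a positive multiple in $\mathcal F_n$.

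We write $f_t=f(w^t)$, let $w^*$ solve (1), and put $f^*=f(w^*)$. On $\Delta^n$ we have $\|w-w^0\|\le1$ and so $\|\nabla f\|\le2$. Hence $f_0-f^*\le1$ and $\|r^t\|_\infty\le3$.

Let $\sigma_t=\max_ir_i^t$, so that the learning rate $1/\sigma_t$ reaches the boundary. If $\sigma_t=0$, then $w^t$ is optimal and the method stops. Otherwise, the *exact line search* chooses
$$\eta_t\in\arg\min\big\{f(w^t-\eta\,w^t\circ r^t)\ \big|\ 0\le\eta\le\gamma/\sigma_t-\tau\big\},\tag{3}$$
where $\circ$ is the entrywise product, $0<\gamma\le1$, $0\le\tau\le\gamma/6$ and $(\gamma,\tau)\ne(1,0)$. The usual fraction-to-the-boundary rule is $\gamma<1$, $\tau=0$. The rule of Chok and Vasil is $\gamma=1$ with a small $\tau>0$.

Let $T(n,\varepsilon)$ be the largest number of iterations that (2)–(3) can take to reach $f_t-f^*<\varepsilon$ from $w^0$, over all $f\in\mathcal F_n$. Throughout, $c$, $C$ and all implied constants are positive and depend only on $\gamma$.

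**Theorem 1.** *For all sufficiently small $\varepsilon>0$, the following hold.*

*(a) If $\gamma<1$, then for every $n\ge2$,*
$$T(n,\varepsilon)\ \le\ \log(n)\,\exp\exp\Big(\frac{C}{\sqrt\varepsilon}\Big).$$

*(b) For every $\gamma\le1$, there is $n\le\varepsilon^{-6}$ such that*
$$T(n,\varepsilon)\ \ge\ \exp\exp\Big(\frac{c}{\sqrt\varepsilon\,\log^7(1/\varepsilon)}\Big).$$
*In this example, each line search has a unique minimizer.*

For $\gamma<1$, it follows that the worst error after $T$ steps, over dimensions $n\le T$, is $(\log\log T)^{-2+o(1)}$.

### 3.1 Motivating Derivation

Let $D(u|w)=\sum_iu_i\log(u_i/w_i)$ be the relative entropy, and let $\chi(z)=-\log(1-z)-z\ge0$. By (2),
$$D(u|w^{t+1})-D(u|w^t)=-\sum_iu_i\log(1-\eta_tr_i^t)=\eta_t\,u\cdot r^t+\sum_iu_i\,\chi(\eta_tr_i^t).\tag{4}$$
The flow sees only the first term on the right, which is negative for $u=w^*$.

Informally, suppose that $\sigma_t\approx e^{-M}$ and the longest step is taken. A weight with $r_i\approx\sigma_t$ shrinks by a constant factor. A weight with $r_i\approx-1/M$ grows by a factor of only $e^{\mathcal O(M)}$. Thus $\mathcal O(M)$ steps with an exponentially small positive gradient undo one step with a large negative gradient.

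About $M$ coordinates can then take turns having $r_i\approx-1/M$, and none gains weight in the long run. Such an entry forces an error of order $M^{-2}$. Each round lowers $f$ by an exponentially small amount, so there can be exponentially many rounds. Each round can also be twice as long as the last.

### 3.2 On the Learning Rate

Short steps avoid this behavior. We use the standard inequality for $f\in\mathcal F_n$,
$$f(x)\ \ge\ f(y)+\nabla f(y)\cdot(x-y)+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2.\tag{5}$$

**Lemma 2.** *Let $\Gamma_t=-w^*\cdot r^t$. Then $\Gamma_t\ge f_t-f^*$, and $|r_i^t|\le4\sqrt{\Gamma_t}$ whenever $w_i^*>0$.*

**Proof.** The first claim is convexity. Let $v=\nabla f(w^t)-\nabla f(w^*)$. Optimality of $w^*$ and (5) give $\Gamma_t\ge v\cdot(w^t-w^*)\ge\|v\|^2$. Since $\nabla f(w^*)$ is constant on the support of $w^*$, we have $r_i^t=v_i-w^*\cdot v-\Gamma_t$ there. As $\Gamma_t\le3$, it follows that $|r_i^t|\le2\|v\|+\Gamma_t\le4\sqrt{\Gamma_t}$. ∎

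**Proposition 3.** *With the constant learning rate $\eta_t=1/32$, the scheme (2) satisfies $f_T-f^*\le64\log(n)/T$.*

**Proof.** Let $V_t=\sum_iw_i^t(r_i^t)^2$. Since $\|w^t\circ r^t\|^2\le V_t$,
$$\frac{d}{d\eta}f(w^t-\eta\,w^t\circ r^t)\ \le\ -(1-\eta)V_t\qquad\text{for }\eta\ge0.\tag{6}$$
Thus $f_t$ is nonincreasing. As $\chi(z)\le z^2$ for $z\le1/2$, Lemma 2 bounds (4) with $u=w^*$ by $-\Gamma_t/64$. Summing over $t$ and using $D(w^*|w^0)\le\log n$ gives the result. ∎

### 3.3 Connections to Previous Methods

Table 1 compares Theorem 1 with the other rates on $\mathcal F_n$.

| Method | Worst-case error at time $T$ |
|---|---|
| CS gradient flow | at most $\log(n)/T$ |
| CS, constant learning rate | at most $64\log(n)/T$ |
| Frank-Wolfe, exact line search | $\mathcal O(1/T)$ |
| CS, exact line search ($\gamma<1$, $n\le T$) | $(\log\log T)^{-2+o(1)}$ |

*Table 1: Rates for smooth convex functions over the simplex.*

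## 4. Convergence Proof

This section proves Theorem 1(a), so we assume $\gamma<1$. Each step multiplies every weight by at least $1-\gamma$. Therefore one step raises $D(w^*|w^t)$ by at most $C$, and
$$D(w^*|w^t)\ \le\ \max_i\log(1/w_i^t)\ \le\ Ct\qquad\text{for }t\ge\log n.\tag{7}$$

**Lemma 4 (Progress Bound).** *For $s\le t$, the iterates of (2)–(3) satisfy*

1. *$\eta_t\ge\gamma/6$ and $f_t-f_{t+1}\ge\gamma V_t/12$;*
2. *$w^s\cdot r^t+\frac1{16}\|r^t-r^s\|_\infty^2\le2(f_s-f_t)$;*
3. *$\|r^{t+1}-r^t\|_\infty^2\le32(f_t-f_{t+1})$.*

**Proof.** The interval in (3) contains $\gamma/6$, so part 1 follows from (6).

For part 2, let $v=\nabla f(w^t)-\nabla f(w^s)$ and $\zeta=f_s-f_t\in[0,1]$. By (5),
$$w^s\cdot r^t\le\zeta-\tfrac12\|v\|^2\qquad\text{and}\qquad w^t\cdot r^s\le0.$$
We have $r^t-r^s=v-\kappa\mathbf 1$, where $\kappa=w^s\cdot v-w^s\cdot r^t=w^t\cdot v+w^t\cdot r^s$. Hence $-\|v\|-\zeta\le\kappa\le\|v\|$. This gives $\|r^t-r^s\|_\infty^2\le8\|v\|^2+2\zeta^2$, and part 2 follows.

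The derivative in (6) is nonpositive at $\eta_t$, which means $w^t\cdot r^{t+1}\ge0$. Part 3 now follows from part 2. ∎

The next lemma is the source of the exponent $1/2$.

**Lemma 5 (Decreasing Relative Entropy).** *There is a constant $C_1$ such that, if $f_t-f^*\ge\varepsilon$ and $\sigma_t\le3e^{-C_1/\sqrt\varepsilon}$, then $D(w^*|w^{t+1})\le D(w^*|w^t)-c\varepsilon$.*

**Proof.** Take $u=w^*$ in the middle expression of (4). The indices with $r_i^t\ge0$ contribute at most $\eta_t\sigma_t/(1-\gamma)$. For the other indices in the support of $w^*$, Lemma 2 and concavity give
$$\log(1+\eta_t|r_i^t|)\ \ge\ \frac{|r_i^t|}{4\sqrt{\Gamma_t}}\log\big(1+4\eta_t\sqrt{\Gamma_t}\big).$$
Their values $w_i^*|r_i^t|$ sum to at least $\Gamma_t\ge\varepsilon$. The change in relative entropy is therefore at most
$$\frac{\eta_t\sigma_t}{1-\gamma}-h(\eta_t),\qquad\text{where}\quad h(\eta)=\frac{\sqrt\varepsilon}{4}\log(1+4\eta\sqrt\varepsilon).$$
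For large $C_1$, we have $h(\gamma/\sigma_t)\ge2/(1-\gamma)$. Since $h$ is concave, $h(0)=0$ and $\eta_t\le\gamma/\sigma_t$, the first term is at most $h(\eta_t)/2$. Finally, $h(\eta_t)\ge h(\gamma/6)\ge c\varepsilon$. ∎

When $\sigma_t$ is larger, the relative entropy may increase, but the learning rate is bounded. We show that the gradient then cannot drift, on average, unless $f$ decreases. The essential point is that the bound on the average does not grow with the number of steps.

**Lemma 6 (Stability of the Gradient).** *Let $H$ be a sufficiently large integer. Suppose that $\eta_t\le H$ for $s\le t<s+T$, and that $\zeta=f_s-f_{s+T}\le H^{-32}$. Then*
$$\sum_{t=s}^{s+T-1}\|r^t-r^s\|_\infty^2\ \le\ H^{13}\,T\zeta.$$
*In particular, at most $T/H$ of these times have $\|r^t-r^s\|_\infty>1/H$.*

Appendix A contains the proof.

**Proof of Theorem 1(a).** Let $H=\lceil e^{C_1/\sqrt\varepsilon}\rceil$ and $\Lambda=\lceil C_2/\varepsilon\rceil$, with $C_2$ a large constant. Note that $1/H=o(\varepsilon)$. Take an integer $t_0\ge\log n$, and put $t_1=\Lambda t_0$ and $t_2=\Lambda t_1$. We claim that
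$$f_{t_2}-f^*\ge\varepsilon\quad\Longrightarrow\quad f_{t_0}-f_{t_2}>H^{-32}.\tag{8}$$
Suppose that (8) fails. Then Lemma 6 applies to every subinterval of $[t_0,t_2)$ on which $\sigma_t\ge1/H$.

*Case 1: $\sigma_t\ge1/H$ throughout $[t_0,t_1)$.* By Lemma 2, some $i$ has $r_i^{t_0}\le-\varepsilon$. By Lemma 6, $r_i^t\le-\varepsilon/2$ for all but a fraction $1/H$ of this interval. Hence $\log w_i$ rises by at least $(c\varepsilon-C/H)(\Lambda-1)t_0$. For large $C_2$, (7) then gives $w_i^{t_1}>1$, a contradiction.

*Case 2: $\sigma_{t'}<1/H$ for some $t'\in[t_0,t_1)$.* Consider a maximal run of times in $[t',t_2)$ with $\sigma_t\ge1/H$. Its first time $s$ has $\sigma_{s-1}<1/H$, so $\sigma_s\le2/H$ by part 3 of Lemma 4. By Lemma 6, $\sigma_t\le3/H$ for all but a fraction $1/H$ of the run.

Thus Lemma 5 applies to all but a fraction $1/H$ of $[t',t_2)$. The relative entropy falls by at least $(c\varepsilon-C/H)(\Lambda-1)t_1$, from a value of at most $Ct_1$. For large $C_2$ it becomes negative, a contradiction.

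This proves (8). Since $f_0-f^*\le1$, the error is below $\varepsilon$ by time $\lceil\log n\rceil\Lambda^{2H^{32}}$, which is at most $\log(n)\exp\exp(C/\sqrt\varepsilon)$. ∎

## 5. Lower Bound

We first construct a trajectory together with its gradients, and then fit a function to it. We use Corollary 1 of Taylor et al. (2017):

> *Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a convex function on $\mathbb R^n$ with $1$-Lipschitz gradient if and only if $f_i\ge f_j+g_j\cdot(x_i-x_j)+\frac12\|g_i-g_j\|^2$ for all $i,j$.*

### 5.1 Steering the Weights

The coordinates consist of $N$ *reservoir* coordinates, one *pacemaker* $*$, and a set $W$ of *working* coordinates. The reservoir holds almost all the mass. The pacemaker has the largest gradient entry and so fixes the learning rate.

The *level* $x_i$ of $i\in W\cup\{*\}$ is $w_i$ divided by the total reservoir mass. At $w^0$, all levels equal $1/N$. A *full step* uses the largest learning rate allowed by (3).

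**Lemma 7 (Steering).** *There is a constant $\mu_0>0$ with the following property. Take $0<s\le1$, an integer $T\ge1$, a positive point of $\Delta^n$ with levels $x_i$, and targets $x_i'>0$ for $i\in W$. Suppose that $x_*+\sum_{i\in W}(x_i+x_i')\le\mu_0$, and that the nominal rates*
$$\hat\rho_i=(x_i'/x_i)^{1/T}-1$$
*are at least $-\gamma/4$.*

*Then there is a vector $\rho$, zero on the reservoir and with $\rho_*=-\gamma/(1+\tau s)$, such that $T$ full steps with the constant gradient $-s\rho$ move each working level monotonically to its target. Moreover, $|\rho_i-\hat\rho_i|\le|\hat\rho_i|/(2T)$ on $W$. Each step multiplies $x_*$ by a factor in $(0,1-\gamma/2]$ and has the form*
$$w_i\mapsto w_i\big(1+a(\rho_i-\bar\rho)\big),\qquad\bar\rho=w\cdot\rho,\qquad|\bar\rho|\le\tfrac1{10},\quad|a-1|\le\tfrac1{10}.\tag{9}$$

This lemma and the three that follow are proved in Appendix B.

### 5.2 The Schedule

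The trajectory is a sequence of *stages*. Stage $j$ is one application of Lemma 7, with length $T_j$, unit $s_j$ and gradient $g^j=-s_j\rho^j$. Its *points* are the $T_j$ iterates from which its steps are taken.

Each working coordinate $i$ has a *rest level* $\nu_i$. A *job* on $i$ occupies consecutive stages and has three parts.

- The *descent* lowers the level, at a constant nominal rate, to the level at which the pulse starts.
- In each stage $j$ of the *pulse*, the nominal rate is $b_i^j/s_j$ for a prescribed *height* $b_i^j>0$. The pulse ends at level $\nu_i/2$, which determines where it starts.
- One *settling* stage raises the level from $\nu_i/2$ to $\nu_i$.

We set $b_i^j=0$ outside pulses. Outside jobs, a level stays constant, except in the loading stage below.

A *counter* of period $p$ with $B$ bits is the set of coordinates $\mathbb Z_p\times\{1,\ldots,B\}\times\{0,1\}$. For $0\le z<p2^B$, its *word* $\mathcal C(z)$ consists of the $B$ coordinates $(z\bmod p,\,k,\,v_k)$, where $v_k$ is the $k$-th binary digit of $\lfloor z/p\rfloor$. Words with different residues are disjoint, and no word contains another.

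Fix a large integer $C_0$ and a small constant $c_0$. Let $M$ be a large multiple of $16$, and let $P=2^\ell$ be the power of two in $[C_0M,2C_0M)$. Put $N=M^{12}$. Asymptotic notation refers to $M\to\infty$, and stages are numbered from zero within each of two phases.

**Warm-up phase.** Let $p=2C_0\ell$. There are $K=(4M+1)p$ stages, with $T_j=5\cdot2^{\lfloor j/p\rfloor}$. The phase has its own counter, of period $p$ with $\lceil\log_2(4M+1)\rceil$ bits. Its rest level, pulse height and unit are
$$\nu_{\rm w}=\ell^{-5},\qquad\theta_{\rm w}=M^{-7/4},\qquad s_{\rm w}=\theta_{\rm w}/R,\qquad\text{where}\quad(1+R)^5=N\nu_{\rm w}/2.$$
For large $M$, we have $R\ge M^{9/4}$ and so $s_{\rm w}\le M^{-4}$.

Every coordinate of $\mathcal C(j)$ has a job whose pulse is the single stage $j$. For $j\ge p$, its descent occupies the preceding $p/2$ stages. For $j<p$ no descent is needed, as the pulse starts at level $1/N$.

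**Main phase.** Let $E=P2^M$. There are $J=2^{M/16}E$ stages, with $T_j=4^M2^{\lfloor j/E\rfloor}$ and unit $s=2^{-3M/2}$. Put
$$\theta=\frac{c_0}{P\ell^7},\qquad\phi(m)=\frac{m^2}{m+\ell^2}.$$
Each *scale* $m=0,\ldots,M$ has $P$ coordinates, indexed by $\mathbb Z_P$. Its half-width, peak height and rest level are
$$h_m=2^{M-m},\qquad\theta_m=\theta\,2^{-\phi(m)},\qquad\nu_m=\frac1{P\ell(m+1)^2}.$$
For each integer $z\ge0$, coordinate $z\bmod P$ of scale $m$ has a job with pulse heights
$$\theta_m\big(1-|j-zh_m|/h_m\big)\qquad\text{in the stages with}\quad|j-zh_m|<h_m.$$
Its descent occupies the preceding $Ph_m/8$ stages. In each stage, the heights at scale $m$ sum to $\theta_m$. A job lasts at most $Ph_m/4$ stages, and jobs on one coordinate recur every $Ph_m$ stages.

There is also a second counter, of period $P$ with $M/16+1$ bits and rest level $\nu_M$. Every coordinate of its word $\mathcal C(z)$ has a job with the timing of job $z$ of scale $0$, but with peak height $\theta_{\rm c}=2^{-3M/8}$.

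**Loading.** Some main jobs would begin before main stage $0$. We compute their levels as though earlier stages of length $4^M$ existed, starting from $\nu_i$. All other main coordinates enter the main phase at level $\nu_i$. Every main coordinate is moved from $1/N$ to its entry level during warm-up stage $K-2$. Jobs that run past main stage $J-1$ are cut off.

**Lemma 8.** *We have $|W|=\mathcal O(M^2)$, and the levels always sum to $o(1)$. Each stage is at most twice as long as the previous one. Moreover:*

1. *Nominal rates are at least $4$ in pulses and lie in $[-\gamma/4,1/2]$ otherwise.*
2. *A coordinate that rises in a stage, other than by settling, starts that stage at level at most $1/N$.*
3. *No coordinate rises in one stage and falls in the next.*
4. *A main coordinate that falls in a stage ends that stage at level at most $1/N$.*

In particular, Lemma 7 applies to every stage, so the trajectory is well defined.

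### 5.3 The Objective

Choose numbers $\beta_k$, one for each stage. From one stage to the next, they decrease by $M^{-3}$ within the warm-up, by $M^{-2}$ between the phases, and by $3s$ within the main phase.

**Lemma 9.** *There is $f\in\mathcal F_n$ such that $f(w)=\beta_k+g^k\cdot w$ and $\nabla f(w)=g^k$ at every point $w$ of every stage $k$.*

**Lemma 10.** *If $w$ is the last point of a stage, $w'$ is the first point of the next, and $g'$ is the gradient of that next stage, then $g'\cdot(w'-w)<0$.*

**Proof of Theorem 1(b).** Take $f$ from Lemma 9. Along the segment between two consecutive points of the trajectory, its derivative at the far end is negative. Within a stage this derivative is $-V_t$, and between stages we use Lemma 10. By convexity, the full step is the unique minimizer in (3). The algorithm therefore follows the trajectory, which has at least $T_{J-1}-1\ge2^{2^{M/16}}$ steps.

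At the last point $w$, some coordinate $i$ of scale $0$ has height at least $\theta/2$. By Lemma 7, $r_i\le-\theta/2+2s\le-\theta/4$. Let $e_i$ be the $i$-th vertex of the simplex and $\lambda=\theta/8$. Then
$$f^*\ \le\ f(w+\lambda(e_i-w))\ \le\ f(w)+\lambda r_i+\lambda^2\ \le\ f(w)-\theta^2/64.$$
The error is thus at least $cM^{-2}(\log M)^{-14}$ along the whole trajectory.

Choose $M$ as the largest multiple of $16$ below $c'\varepsilon^{-1/2}\log^{-7}(1/\varepsilon)$, with $c'$ small. This error is then at least $\varepsilon$, and $n\le2M^{12}\le\varepsilon^{-6}$. ∎

## 6. Conclusion

Exact line search changes the worst-case error of the Cauchy-Simplex from $\mathcal O(\log(n)/T)$ to $(\log\log T)^{-2+o(1)}$, for every fixed fraction $\gamma<1$ of the way to the boundary. The largest feasible learning rate therefore cannot take the place of a bound based on smoothness.

These are worst-case results in exact arithmetic, with unoptimized constants, and they do not conflict with the good performance observed on random problems. Our objective is not quadratic, so the worst case for projection onto a convex hull remains open. We also leave open the rate under Armijo backtracking, and an upper bound when $\gamma=1$.

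## Appendix A. Proof of Lemma 6

Let $S$ denote the sum to be bounded. We use induction on $T$, for all $s$ at once. Constants do not depend on $H$.

If $T\le H^{12}$, part 3 of Lemma 4 and Cauchy-Schwarz give $\|r^t-r^s\|_\infty^2\le32T\zeta\le H^{13}\zeta$, as required.

Now let $T>H^{12}$. Put $u=w^s$ and $\langle v,v'\rangle_u=\sum_iu_iv_iv_i'$, with norm $\|\cdot\|_u$. Define
$$y_i^t=\log(u_i/w_i^t),\qquad\bar D=\max_{s\le t\le s+T}D(u|w^t),\qquad Q=\sum_{t=s}^{s+T-1}\|r^t\|_u^2.$$
Since $\chi(z)\le z^2/(2(1-\gamma))$ for $z\le\gamma$,
$$y_i^{t+1}-y_i^t=\eta_tr_i^t+\chi(\eta_tr_i^t),\qquad0\le\chi(\eta_tr_i^t)\le CH^2(r_i^t)^2.\tag{10}$$
Summing (4) from time $s$ and using parts 1 and 2 of Lemma 4 gives
$$\bar D+S\ \le\ C(HT\zeta+H^2Q).\tag{11}$$
It remains to bound $Q$.

*Cutting the interval.* Let $\omega=H^{-7}$, and call $t$ *good* if $\|r^t-r^s\|_\infty\le\omega$. By the induction hypothesis for $T-1$, at most $H^{27}T\zeta\le H^{-5}T$ times in $[s,s+T-2]$ are not good. For $1\le a<H^4$, we can therefore choose a good time
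$$s_a\in\big[s+aTH^{-4},\ s+(a+\tfrac12)TH^{-4}\big].$$
Set $s_0=s$ and $s_{H^4}=s+T$. The intervals $I_a=[s_a,s_{a+1})$ have lengths between $\frac12TH^{-4}$ and $\frac32TH^{-4}$.

For $t\in I_a$, write $r^t=v^a+e^t$, where $v^a=r^{s_a}-r^s$ and $e^t=(r^t-r^{s_a})+r^s$. Then $\|v^a\|_\infty\le\omega$, and $\|r^s\|_u^2=V_s\le C\zeta$. The induction hypothesis on each $I_a$ gives
$$\mathcal E:=\sum_t\|e^t\|_u^2\ \le\ 2H^{13}\sum_a|I_a|(f_{s_a}-f_{s_{a+1}})+CT\zeta\ \le\ CH^9T\zeta.\tag{12}$$

*Bounding the vectors $v^a$.* For $|\lambda|\le1$ and all real $y$,
$$\lambda y-(e^{-y}+y-1)\ \le\ \lambda+(1-\lambda)\log(1-\lambda)\ \le\ \lambda^2.$$
Take $\lambda=\pm v_i^a/\omega$ and $y=y_i^t$, and average with the weights $u$. Since $\sum_iu_ie^{-y_i^t}=1$, we get
$$|\langle v^a,y^t\rangle_u|\ \le\ \omega\bar D+\|v^a\|_u^2/\omega.\tag{13}$$
On the other hand, $\langle v^a,r^t\rangle_u\ge\frac12\|v^a\|_u^2-\frac12\|e^t\|_u^2$ on $I_a$. Thus (10) gives
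$$\langle v^a,y^{s_{a+1}}-y^{s_a}\rangle_u\ \ge\ \frac\gamma{12}|I_a|\,\|v^a\|_u^2-\sum_{t\in I_a}\Big(\frac H2\|e^t\|_u^2+C\omega H^2\|r^t\|_u^2\Big).$$
Bound the left side by (13). Since $|I_a|\ge H^8/2$, the term $2\|v^a\|_u^2/\omega$ can be absorbed for large $H$. Summing over $a$ yields
$$\sum_a|I_a|\,\|v^a\|_u^2\ \le\ C\big(H^{-3}\bar D+H\mathcal E+H^{-5}Q\big).$$

*Closing the induction.* By this inequality, (11) and (12),
$$Q\ \le\ 2\sum_a|I_a|\,\|v^a\|_u^2+2\mathcal E\ \le\ C\big(H^{-1}Q+H^{10}T\zeta\big).$$
For large $H$, this gives $Q\le CH^{10}T\zeta$. Then (11) gives $S\le CH^{12}T\zeta\le H^{13}T\zeta$. ∎

## Appendix B. Lower Bound Proofs

### B.1 Proof of Lemma 7

Suppose that $\rho_*$ is the smallest entry of $\rho$ and that $|\bar\rho|$ is small. For the gradient $-s\rho$, we have $\sigma=s(\bar\rho-\rho_*)$. A full step then has the form in (9), and multiplies $x_i$ by $1+\alpha(\bar\rho)\rho_i$, where
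$$a=\frac{\gamma}{\bar\rho-\rho_*}-\tau s,\qquad\alpha(\bar\rho)=\frac a{1-a\bar\rho}.$$
By the choice of $\rho_*\in[-\gamma,-6\gamma/7]$, both quantities are $1+\mathcal O(|\bar\rho|)$.

Let $\mathcal K$ be the set of $(\alpha_0,\ldots,\alpha_{T-1})$ with $\sum_t|\alpha_t-1|\le1/20$. Given such a sequence, define $\rho_i>-\gamma/2$ for $i\in W$ by
$$\prod_t(1+\alpha_t\rho_i)=x_i'/x_i.$$
The product is increasing in $\rho_i$, and $\hat\rho_i\ge-\gamma/4$. So the solution exists, is unique, and depends continuously on the sequence.

For $i\in W\cup\{*\}$, define $x_i^0=x_i$ and $x_i^{t+1}=x_i^t(1+\alpha_t\rho_i)$. The working levels are monotone, so $\sum_t|\rho_i|x_i^t\le2|x_i'-x_i|$. Also, $|1+\alpha_t\rho_*|\le1-\gamma/2$. The numbers
$$\bar\rho_t=\frac{\sum_i\rho_ix_i^t}{1+\sum_ix_i^t}$$
therefore satisfy $\sum_t|\bar\rho_t|\le C\mu_0$.

For small $\mu_0$, the map $(\alpha_t)\mapsto(\alpha(\bar\rho_t))$ sends $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point. There, the $x^t$ are the levels of actual full steps, which keep all weights positive, and (9) holds.

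Finally, $\rho_i=0$ if $\hat\rho_i=0$. Otherwise let $\psi(z)=\log(1+z\rho_i)$, so that $\psi(\hat\rho_i/\rho_i)$ is the mean of the $\psi(\alpha_t)$. On $[0.95,1.05]$, $\psi$ is monotone and $|\psi'|$ varies by a factor of at most $2$. Thus $|\hat\rho_i/\rho_i-1|\le1/(10T)$, which gives the stated bound. ∎

### B.2 Proof of Lemma 8

The claims about $|W|$ and the stage lengths follow from the definitions. A working level never exceeds $\nu_i$, and $\sum_i\nu_i=\mathcal O(1/\ell)$.

*Part 1.* Pulse rates are $R$ in the warm-up, at least $\theta2^{-M}/s$ on the scales, and at least $\theta_{\rm c}2^{-M}/s$ on the main counter. All of these tend to infinity. Settling rates are at most $2^{1/5}-1$.

Let $T$ be the largest stage length in a job. Every stage of that job has length at least $T/2$. A warm-up descent lowers $\log x_i$ by at most $4\ell T$, over at least $pT/4$ steps. A main descent with half-width $h$ lowers it by at most $5MhT$, over at least $PhT/16$ steps. For large $C_0$, both rates are at least $-\gamma/4$.

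Loading changes $\log x_i$ by $\mathcal O(M2^{3M})$ over $5\cdot2^{4M}$ steps, so its rates are $o(1)$.

*Part 2.* Warm-up pulses start at level at most $\frac12\nu_{\rm w}(1+R)^{-5}=1/N$. Each main pulse stage starts at level at most $5^{-4^M}$. Loading starts at $1/N$.

*Part 3.* Within a job, no fall follows a rise. An idle stage separates any two jobs on a coordinate, and the main coordinates are idle in warm-up stage $K-1$.

*Part 4.* This is clear for loading. In a main job, let $T$ be the length of the first pulse stage. The descent lowers $\log x_i$ by at least $hT$, over at most $PhT/8$ steps. Each descent stage therefore lowers it by at least $8\cdot4^M/P\ge\log N$. ∎

### B.3 Proof of Lemma 9

Call $i$ *available* in stage $k$ if $x_i\ge\nu_i/2$ throughout that stage. In that case $w_i\ge\nu_i/4$. Define
$$A(j,k)=\sum_{i\text{ available in }k}b_i^j\,\nu_i.$$
For a point $w$ of stage $k$, Lemma 7 gives $g^k\cdot w\ge-s_k$ and $-g^j\cdot w\ge-s_j+A(j,k)/8$.

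The interpolation condition holds with equality for two points of the same stage. It therefore suffices to prove, for distinct stages $j$ and $k$,
$$\beta_k-\beta_j+\tfrac18A(j,k)\ \ge\ s_j+s_k+\tfrac12\|g^j-g^k\|^2.\tag{14}$$

The function $\phi$ is convex, with $\phi(0)=0$, $0\le\phi'\le1$ and $\phi(m)\ge m-\ell^2$. In particular it is superadditive. Hence
$$\theta_l\,2^{l-q}\le\theta_q\quad\text{for }l\le q,\qquad\sum_{l\ge q}\theta_l^2\le(\ell^2+2)\,\theta_q^2.\tag{15}$$
In a main stage, $g^j+b^j$ has $\mathcal O(M^2)$ nonzero entries, each of size at most $s$. Thus $\|g^j\|^2=o(M^{-2})$ by (15). In a warm-up stage, $\|g^j\|^2=\mathcal O(\ell\theta_{\rm w}^2+M^2s_{\rm w}^2)=o(M^{-3})$. This also gives $\|\nabla f(w^0)\|\le1$.

**Pairs involving the warm-up.** The right side of (14) is at most $M^{-3}$ if both stages are in the warm-up, and at most $M^{-2}$ otherwise. If $k$ is the earlier stage, $\beta_k-\beta_j$ alone suffices.

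If $j$ is earlier, then it is a warm-up stage. During stage $k$, at most one word $\mathcal C(j')$ with $j'\equiv j\pmod p$ is descending or pulsing, and $j'\ne j$. So some coordinate of $\mathcal C(j)$ is available, and $A(j,k)\ge M^{-7/4}\ell^{-5}$. The total decrease of $\beta$ is at most $KM^{-3}+M^{-2}+3sJ=\mathcal O(\ell M^{-2})$, so (14) holds.

**Pairs of main stages.** Let $d$ be the distance from $j-k$ to $E\mathbb Z$. The height vector of scale $l$ repeats every $E$ stages, and changes by at most $2\theta_l/h_l$ per stage in the $1$-norm. The scales therefore contribute at most
$$G=4\sum_{l=0}^M\theta_l^2\min(1,d/h_l)^2$$
to $\|b^j-b^k\|^2$. Likewise, the counter contributes $\mathcal O(M\theta_{\rm c}^2|j-k|/h_0)=o(s)|j-k|$. Hence
$$\tfrac12\|g^j-g^k\|^2\ \le\ G+o(s)|j-k|.$$
We claim that
$$G\ \le\ \tfrac12s+\tfrac1{16}A(j,k).\tag{16}$$

If $d<P/4$, then (15) gives $G\le P^2(M+1)\theta_M^2=2^{-2M+o(M)}\le s/2$.

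Otherwise, choose $m$ with $Ph_m/4\le d\le Ph_m/2$. Since $Ph_m$ divides $E$, the distance from $j-k$ to $Ph_m\mathbb Z$ is also $d$. Every coordinate of scale $m$ that pulses in stage $j$ is therefore at rest in stage $k$. This gives $A(j,k)\ge\theta_m\nu_m$.

Put $q=\max(m-\ell,0)$. For $l<q$ we have $d/h_l\le2^{l-q}$, so (15) gives $G\le4(m+\ell^2+2)\theta_q^2$.

If $m\le4\ell$, then $\phi(m)\le16$. If $m>4\ell$, then $q\ge3m/4$ and $\phi(q)\ge\frac9{16}\phi(m)$. In both cases $\phi(m)-2\phi(q)\le18-\phi(m)/8$. Consequently,
$$\frac G{\theta_m\nu_m}\ \le\ Cc_0\,\ell^{-6}(m+\ell^2)^3\,2^{-\phi(m)/8}\ \le\ Cc_0,$$
where the last step uses $\phi(m)\ge m/2$ for $m\ge\ell^2$. Taking $c_0$ small proves (16).

By (16), inequality (14) follows from
$$3s(j-k)+\tfrac1{16}A(j,k)\ \ge\ 3s|j-k|.$$
This is immediate for $j>k$. For $j<k$, we need $A(j,k)\ge96s(k-j)$, and there are two cases.

If $k-j\le2h_0$, choose $m$ with $2h_m-1\le k-j\le4h_m$. By stage $k$, the scale-$m$ pulses of stage $j$ have ended, and the next jobs on those coordinates have not begun. Thus
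$$A(j,k)\ \ge\ \theta_m\nu_m\ \ge\ \tfrac14\theta\nu_M2^{-M}(k-j)\ \ge\ 96s(k-j).$$

If $k-j>2h_0$, take a word of the main counter with height at least $\theta_{\rm c}/2$ in stage $j$. Its pulse has ended by stage $k$, and at most one other word with the same residue is then descending or pulsing. So one of its coordinates is available, and
$$A(j,k)\ \ge\ \tfrac12\theta_{\rm c}\nu_M\ =\ 2^{-3M/8-o(M)}\ \ge\ 96P\,2^{-7M/16}\ =\ 96sJ.$$
This proves (14) in all cases. ∎

### B.4 Proof of Lemma 10

Let $\rho,T$ belong to the earlier stage and $\rho',T'$ to the later one, so $T'\le2T$. Let $x'$ denote the levels at $w'$. We must show that
$$\sum_i\rho_i'(w_i'-w_i)>0.$$
By (9), $w_i\le3w_i'\le3x_i'$ on $W$. Idle and reservoir coordinates contribute zero, and the pacemaker contributes a positive term. We group the other coordinates by what they do in the later stage.

*Settling coordinates.* These have $\rho_i\ge2$, so $w_i'-w_i\ge w_i'/2\ge\nu_i/8$. Each contributes at least $c\nu_i/T'$. A warm-up pulse ends in every warm-up stage, and a pulse of scale $M$ ends in every main stage. The total is therefore at least $c\ell^{-5}/T'$ after a warm-up stage, and at least $c/(\ell M^3T')$ after a main stage.

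*Other rising coordinates.* These have $x_i'\le1/N$ and end the later stage below level $1$. Since $T'\ge5$,
$$\rho_i'w_i\ \le\ 6x_i'\big((x_i')^{-1/T'}-1\big)\ \le\ \frac6{T'}(x_i')^{4/5}\log\frac1{x_i'}\ \le\ \frac C{T'\sqrt N}.$$
Together they contribute at least $-CM^{-4}/T'$.

*Falling working coordinates.* These have $\rho_i\le0$ by part 3 of Lemma 8. By (9), each contributes at least $-4x_i'\max(-\bar\rho,0)$.

To bound $-\bar\rho$, consider a working coordinate that fell from $x_i$ to $x_i'$ in the earlier stage. It satisfies
$$|\rho_i|w_i\ \le\ \frac6T\,x_i'\log\frac{x_i}{x_i'}\ \le\ \frac6T\sqrt{x_ix_i'}.$$
The pacemaker satisfies $|\rho_*|w_*\le(1-\gamma/2)^{T-1}/N\le C/(NT)$.

Let $\mu=\mathcal O(\ell^{-3})$ be the sum of the warm-up rest levels. Part 4 of Lemma 8 now gives $-\bar\rho\le C(\mu+M^{-4})/T$. The term $\mu$ is needed only if a warm-up coordinate fell in the earlier stage. In that case the later stage is also in the warm-up, and its falling coordinates have total level at most $\mu+|W|/N$.

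Adding these bounds, the negative terms have total size $\mathcal O(\ell^{-6})/T'$ after a warm-up stage and $\mathcal O(M^{-4})/T'$ after a main stage. For large $M$, the settling coordinates dominate in both cases. ∎
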